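# The Bias-Variance Frontier of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the variance of an arbitrary estimator can be if its squared bias is at most $b$ over all two-layer ReLU networks with bounded weight norm and unlimited width. We prove upper and lower bounds that match up to constants in the white noise model and in fixed design regression, and up to logarithms in random design. The frontier consists of three power laws. Once $b$ drops below the minimax rate, the variance grows with an exponent proportional to the input dimension, and for $b\le 1/n$ no method improves on a linear smoother. Weight decay attains both of these branches. We further show that stronger weight decay cannot bring the variance below the minimax rate while the bias remains small, whereas an average of independently trained networks attains the remaining branch.

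## 1 INTRODUCTION

The bias-variance dilemma was long regarded as a basic limitation of neural networks [GBD92]. Overparameterized models have put this view in question: their variance can decrease with the width [Nea+18, BHMM19], and this has been computed exactly for random feature models [AP20]. Such results concern particular algorithms. They do not say which pairs of bias and variance are attainable at all.

Derumigny and Schmidt-Hieber [DS23] asked whether any method, overparameterized or not, can avoid the trade-off. Following work on linear functionals [Low95], they bound the variance of *every* estimator whose worst-case bias is small. Their bounds are of optimal order for Hölder and Sobolev classes, where linear smoothers are already minimax. For very sparse vectors they show that a small bias forces a polynomially larger variance.

The natural class on which to ask this question for networks is the unit ball of the variation norm [Bar93, Bac17]. It consists of the two-layer networks of any width with bounded weight norm. Its entropy and widths were determined in [SX24]. In dimension $d$, weight decay attains the minimax rate $n^{-(d+3)/(2d+3)}$ up to logarithms, while linear methods cannot beat $n^{-3/(d+3)}$ [PN23]; see also [LLS26]. These results control the sum of squared bias and variance. To our knowledge, neither the optimal trade-off between the two nor an estimator attaining it was known for this class.

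**Contributions.** We determine this trade-off. With $R_n=n^{-(d+3)/(2d+3)}$, the least worst-case variance compatible with worst-case squared bias $b$ is, in the white noise model, of order

$$
\frac1n\, b^{-\frac d{d+3}}\ \ \text{ if } b\ge R_n,\qquad
\frac1n\,(nb^2)^{-\frac d3}\ \ \text{ if } \tfrac1n\le b\le R_n,\qquad
\frac1n\, b^{-\frac d3}\ \ \text{ if } b\le \tfrac1n . \tag{1.1}
$$

The upper bound rests on a bias inequality for norm-penalized least squares that stays valid for arbitrarily small penalties. It shows that weight decay attains the last two branches.

We additionally compare weight decay with averaging. The worst-case variance of a single network stays of order $R_n$ as the penalty grows from $R_n$ to a constant. An average of locally trained networks attains the first branch, which is polynomially smaller.

**Organization.** Section 2 introduces the model and the estimators. Section 3 states and discusses the bounds, and Section 4 compares weight decay with averaging. All proofs are in the Appendix.

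**Notation.** We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if also $y\lesssim x$. Constants depend only on the parameters $A,\beta$ of our assumptions, and for networks only on $d$. The Euclidean norm is $|\cdot|$, the unit ball of $\mathbb R^d$ is $\mathbb B$, and $\operatorname{aco}$ denotes the closed absolutely convex hull.

## 2 SETUP

### 2.1 Regression and the frontier

Let $\mathcal H$ be a real separable Hilbert space. Let $K\subset\mathcal H$ be closed, convex and symmetric, with gauge $\|g\|_K=\inf\{t>0:g\in tK\}$. For an unknown $f\in K$ and a real number $n\ge1$ we observe

$$
Y(g)=\langle f,g\rangle+n^{-1/2}Z(g),\qquad g\in\mathcal H, \tag{2.1}
$$

where $Z$ is the isonormal Gaussian process. For a possibly randomized estimator $\hat f$ with values in $\mathcal H$, the worst-case squared bias and the worst-case variance are

$$
\mathrm{Bias}(\hat f)=\sup_{f\in K}\|\mathbb E_f\hat f-f\|^2,\qquad
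\mathrm{Var}(\hat f)=\sup_{f\in K}\mathbb E_f\|\hat f-\mathbb E_f\hat f\|^2 .
$$

We are interested in the *frontier*

$$
V_n(b)=\inf\{\mathrm{Var}(\hat f):\ \mathrm{Bias}(\hat f)\le b\}.
$$

For networks we fix $d\ge2$ and a probability measure $\mu$ on $\mathbb B$, and take $\mathcal H=L^2(\mu)$ and

$$
K_{\rm ReLU}=\operatorname{aco}\{\psi_v: v\in \mathbb S^d\},\qquad \psi_v(x)=(v\cdot\tilde x)_+,\quad \tilde x=(x,1).
$$

Uniform $\mu$ gives the *white noise model*. The empirical measure of distinct points $x_1,\dots,x_n$ gives *fixed design regression*, $y_i=f(x_i)+\xi_i$ with i.i.d. $\xi_i\sim\mathcal N(0,1)$, through $Y(g)=\frac1n\sum_iy_ig(x_i)$.

### 2.2 Local weight decay

For $\lambda>0$ the penalized least squares estimator is

$$
\hat f_\lambda=F_\lambda(Y),\qquad F_\lambda(y)=\operatorname*{argmin}_{g\in\operatorname{span}K}\ \tfrac12\|g\|^2-y(g)+\lambda\|g\|_K .
$$

For $K_{\rm ReLU}$ this is weight decay [NTS15, Bac17]. In fixed design, $\hat f_\lambda$ is the fit of any global minimizer of

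$$
\frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_{j=1}^W a_j(v_j\cdot\tilde x_i)_+\Big)^2+\frac\lambda2\sum_{j=1}^W(a_j^2+|v_j|^2),\qquad W>n .
$$

To distribute the problem over $M$ nodes, draw independent isonormal processes $Z_1,\dots,Z_M$ with average $\bar Z$, and set

$$
Y^{(m)}=Y+\sqrt{M/n}\,(Z_m-\bar Z),\qquad \bar f_{M,\lambda}=\frac1M\sum_{m=1}^MF_\lambda(Y^{(m)}).
$$

Computing covariances shows that the $Y^{(m)}$ are independent and follow (2.1) with $n/M$ in place of $n$. In the white noise model this is equivalent to splitting the sample. In fixed design it adds artificial label noise, as in [Bre00]. Note that $\bar f_{1,\lambda}=\hat f_\lambda$.

## 3 MAIN RESULTS

We work under two assumptions on $K$, with constants $A\ge1$ and $\beta>0$. They are verified for networks in Section 3.3.

**Assumption 1 (Entropy Condition).** For every $\varepsilon>0$, the set $K$ can be covered by at most $\exp(A\varepsilon^{-2/(1+2\beta)})$ balls of radius $\varepsilon$.

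Then $K$ is compact. By Dudley's theorem we may take $Z$ linear on $\operatorname{span}K$ and continuous on $K$.

**Assumption 2 (Independent Directions).** For every integer $1\le N\le N_{\max}$ there are $\varphi_1,\dots,\varphi_N\in\mathcal H$ such that

$$
\|\varphi_i\|\le1,\qquad \|\varphi_i\|_K\le AN^\beta,\qquad \Big\|\sum_i\theta_i\varphi_i\Big\|\ge |\theta|/A\quad\text{for all }\theta\in\mathbb R^N .
$$

Here $N_{\max}\in\mathbb N\cup\{\infty\}$. We set $a=\frac{2\beta+1}{2\beta+2}$ and $R_n=n^{-a}$, and define the *effective dimension*

$$
k_n(b)=\begin{cases}
b^{-1/(1+2\beta)} &:\ R_n\le b\le 1,\\
(nb^2)^{-1/(2\beta)} &:\ 1/n\le b\le R_n,\\
b^{-1/(2\beta)} &:\ 0<b\le 1/n .
\end{cases}
$$

This function is continuous and decreasing, with $k_n(R_n)=nR_n$.

### 3.1 Upper Bound

**Theorem 3.1 (Upper Bound).** Suppose Assumption 1 holds. For $M\in\mathbb N$ and $0<\lambda\le\sqrt{M/n}$,

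$$
\mathrm{Bias}(\bar f_{M,\lambda})\le\min\Big\{\lambda,\ \frac{n\lambda^2}M\Big\},\qquad
\mathrm{Var}(\bar f_{M,\lambda})\lesssim\frac1n\Big(\frac M{n\lambda^2}\Big)^{\frac1{2\beta}}+\frac\lambda M .
$$

Consequently $V_n(b)\lesssim k_n(b)/n$ for all $0<b\le1$. This bound is attained by

- $M=1$ and $\lambda=\max\{b,\sqrt{b/n}\}$, if $b\le R_n$;
- $M=\lfloor nb^{1/a}\rfloor$ and $\lambda=R_{n/M}$, if $b>R_n$.

The proof is in Appendix A.1. For $\lambda\ll R_n$ the estimator overfits, yet its bias keeps decreasing. The reason is that its error lies within $\sqrt{2\lambda}$ of the fit to pure noise, and that fit has mean zero.

### 3.2 Lower Bound

**Theorem 3.2 (Lower Bound).** Suppose Assumption 2 holds. There is a constant $b_0>0$ such that for all $n\ge1$ and $0<b\le b_0$,

$$
V_n(b)\gtrsim\frac{\min\{k_n(b),N_{\max}\}}n .
$$

The proof is in Appendix A.2. The three branches come from three kinds of signal in the span of $N\simeq k_n(b)$ directions. In the first, all coefficients vary above the noise level. In the second, a few coefficients sit at the noise level, and in the third a single coefficient lies below it. In the last two cases the active coefficients cannot be located. An estimator with small bias therefore pays variance in all $N$ directions.

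### 3.3 The frontier for specific classes

For networks $\beta=\frac3{2d}$, so that $R_n=n^{-(d+3)/(2d+3)}$ and $k_n(b)/n$ is the quantity (1.1).

**Corollary 3.3 (Two-Layer ReLU Networks).** Let $K=K_{\rm ReLU}$. There are constants $b_0,n_0$ such that the following holds for $n\ge n_0$, simultaneously for all $0<b\le b_0$.

(a) *White noise.* We have $V_n(b)\simeq k_n(b)/n$.

(b) *Fixed design.* For every design, $V_n(b)\lesssim\min\{k_n(b)/n,1\}$. If the design points are drawn independently and uniformly from $\mathbb B$, the reverse inequality holds with probability at least $0.99$.

(c) *Random design.* Suppose we observe $n$ i.i.d. pairs $(X_i,f(X_i)+\xi_i)$, with $X_i$ uniform on $\mathbb B$ and independent noise $\xi_i\sim\mathcal N(0,1)$. Measure bias and variance in $L^2$ of the uniform distribution. Then

$$
V_n(b)\gtrsim k_n(b)/n,\qquad V_n\big(Cb\sqrt{\log n}\big)\lesssim \sqrt{\log n}\;k_n(b)/n .
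$$

In (a) and (b) the upper bounds are attained by the estimators of Theorem 3.1.

The estimator for (c) is a different one and uses the design distribution.

**Corollary 3.4 (Spectral Barron Classes).** Let $(e_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis of the torus and let $s>0$. For $K=\{\sum_k\theta_ke_k:\sum_k(1+|k|)^s|\theta_k|\le1\}$, the model (2.1) satisfies $V_n(b)\simeq k_n(b)/n$ for $b\le b_0$, with $\beta=s/d$ and constants depending on $s,d$.

### 3.4 Discussion

**Comparison to Sobolev classes and sparse vectors.** For a Sobolev class with minimax rate $n^{-a}$, the frontier found in [DS23] is the single power law $b^{-(1-a)/a}/n$. For networks this formula gives only the first branch. At $b=R_n$ the exponent of $1/b$ jumps from $d/(d+3)<1$ to $2d/3$. So although the minimax rate is faster than $n^{-1/2}$ in every dimension, reducing the bias below it suffers from the curse of dimensionality. The bound of [DS23] for sparse vectors needs a sparsity below the square root of the dimension. Our second branch requires all sparsity levels, which Lemma A.3 covers.

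**Comparison to kernel methods.** In the white noise model, a linear estimator has a bias that does not depend on $n$ and a variance proportional to $1/n$. Theorem 3.2 at sample size $1/b$ therefore shows that its variance is $\gtrsim b^{-d/3}/n$ for every $n$. A projection attains this order, see Appendix A.3. Hence the advantage of learning features is exactly of order $(nb)^{d/3}$ on the second branch, and it disappears for $b\le1/n$.

**Comparison to interpolation.** In fixed design, interpolation has no bias and variance one. Let $d\ge3$ and take a typical design as in Corollary 3.3(b). Then every estimator with squared bias at most $n^{-\frac12-\frac3{2d}}$ already has a variance of constant order. For comparison, the minimax rate is $n^{-\frac12-\frac3{4d+6}}$.

## 4 COMPARISON OF WEIGHT DECAY AND AVERAGING

Theorem 3.1 uses $M>1$ nodes on the first branch. One might expect a single network with a larger penalty to do equally well. The next result rules this out. Its proof is in Appendix B.

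**Theorem 4.1 (Variance of Weight Decay).** Consider $K_{\rm ReLU}$ in the white noise model. There are constants $\lambda_0,b_1,n_0>0$ such that for $n\ge n_0$,

$$
\mathrm{Var}(\hat f_\lambda)\simeq\max\Big\{\frac1n(n\lambda^2)^{-\frac d3},\ R_n\Big\}\quad\text{ if }0<\lambda\le\lambda_0,
$$

and $\mathrm{Bias}(\hat f_\lambda)\ge b_1$ if $\lambda>\lambda_0$.

For constrained least squares, the variance is known to be at most of the order of the minimax rate [KPR23]. The point of Theorem 4.1 is the lower bound. The penalty is linear on a large cone of networks with nonnegative outer weights. On a translate of this cone, weight decay shifts the fit without damping its response to the data.

**Corollary 4.2.** In the setting of Theorem 4.1, let $R_n\le b<\min\{b_1,1\}$. Every $\hat f_\lambda$ with $\mathrm{Bias}(\hat f_\lambda)\le b$ has variance $\gtrsim R_n$. The average $\bar f_{M,\lambda}$ from Theorem 3.1 meets the same bias constraint with variance $\lesssim R_n(R_n/b)^{d/(d+3)}$.

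## 5 Summary

We determined the bias-variance frontier of two-layer ReLU networks over all estimators. No method avoids the trade-off, and below the minimax rate it is much steeper than the classical law. Weight decay is optimal for reducing bias and averaging is optimal for reducing variance, while weight decay alone is not.

Our statements concern worst-case bias and variance, global minimizers and fixed dimension. It remains open whether the logarithm in random design can be removed, and what the frontier is when the design distribution is unknown.

## A PROOFS SECTION 3 (BOUNDS FOR THE FRONTIER)

Throughout the Appendix $\sigma=n^{-1/2}$. We identify $v\in\mathcal H$ with the functional $\langle v,\cdot\rangle$.

### A.1 Proofs Upper Bound

The two lemmas of this subsection hold for every $\sigma>0$. We use the *noise barrier* of [Bel18],

$$
D_\lambda=\sup\{\sigma Z(g)-\lambda\|g\|_K:\ g\in\operatorname{span}K,\ \|g\|\le1\}.
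$$

It is nonnegative and nonincreasing in $\lambda$. By homogeneity,

$$
\sigma Z(g)\le\lambda\|g\|_K+D_\lambda\|g\|\qquad\text{for all }g\in\operatorname{span}K. \tag{A.1}
$$

**Lemma A.1.** Under Assumption 1, $\mathbb ED_\lambda^2\lesssim\sigma^2(\sigma/\lambda)^{1/\beta}$ for $0<\lambda\le\sigma$.

*Proof.* Put $p=2/(1+2\beta)<2$, $\tau=\lambda/\sigma\le1$ and $G_\rho=\sup\{Z(g):\|g\|\le1,\ \|g\|_K\le\rho\}$. Dudley's entropy integral gives $\mathbb EG_\rho\le C_1\rho^{p/2}$ with $C_1\ge1$. Gaussian concentration gives $\mathbb P(G_\rho>\mathbb EG_\rho+t)\le e^{-t^2/2}$ and $\operatorname{var}(G_\rho)\le1$.

Define $\rho_0$ by $\tau\rho_0=4C_1\rho_0^{p/2}$. Then $\rho_0^p=(4C_1/\tau)^{1/\beta}$ and $\tau\rho_0\ge4$. For $\rho_j=2^j\rho_0$ we have $\mathbb EG_{\rho_j}\le\tau\rho_j/4$. We split the supremum defining $D_\lambda$ into the sets $\|g\|_K\le\rho_0$ and $\rho_{j-1}<\|g\|_K\le\rho_j$. This yields

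$$
\frac{\mathbb ED_\lambda^2}{\sigma^2}\le\mathbb EG_{\rho_0}^2+\sum_{j\ge1}\mathbb E\Big(G_{\rho_j}-\frac{\tau\rho_j}2\Big)_+^2\le C_1^2\rho_0^p+1+2\sum_{j\ge1}e^{-4^j/2}\lesssim\tau^{-1/\beta}.\qquad\square
$$

Let $y=v+\sigma Z$ with $v\in\mathcal H$. By (A.1) with $\lambda/2$, the sublevel sets of the objective defining $F_\lambda(y)$ lie in multiples of the compact set $K$. There the objective is lower semicontinuous and strongly convex, so $F_\lambda(y)$ exists and is unique. Moreover, $\hat g=F_\lambda(y)$ if and only if the residual $r=y-\hat g$ satisfies

$$
|r(g)|\le\lambda\|g\|_K\ \text{ for all }g\in\operatorname{span}K,\qquad r(\hat g)=\lambda\|\hat g\|_K. \tag{A.2}
$$

For two such pairs $(\hat g,r)$ and $(\hat g',r')$ it follows that

$$
(r-r')(\hat g-\hat g')\ge0. \tag{A.3}
$$

**Lemma A.2.** Under Assumption 1, for all $\lambda>0$ and $f\in K$,

$$
\|\mathbb E_f\hat f_\lambda-f\|^2\le\min\{\lambda,\lambda^2/\sigma^2\},\qquad \mathbb E_f\|\hat f_\lambda-f\|^2\le2\,\mathbb ED_\lambda^2+2\lambda .
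$$

*Proof.* Let $r$ be the residual of $\hat f_\lambda=F_\lambda(f+\sigma Z)$, and let $r_0$ be the residual of the pure noise fit $\hat g_0=F_\lambda(\sigma Z)$. By (A.2) and (A.1),

$$
\|\hat g_0\|^2=\sigma Z(\hat g_0)-\lambda\|\hat g_0\|_K\le D_\lambda\|\hat g_0\|,
$$

so $\|\hat g_0\|\le D_\lambda$. Since $K$ is symmetric, $\hat g_0$ and $r_0$ are odd functions of $Z$. Hence $\mathbb E\hat g_0=0$ and $\mathbb Er_0(f)=0$.

Set $u=f+\hat g_0-\hat f_\lambda$, so that $r-r_0=u$. By (A.3),

$$
\|u\|^2=\langle u,f\rangle-\langle u,\hat f_\lambda-\hat g_0\rangle\le r(f)-r_0(f).
$$

Thus $\|u\|^2\le2\lambda$ and $\mathbb E\|u\|^2\le\lambda$. As $\hat f_\lambda-f=\hat g_0-u$, we obtain the risk bound and the bias bound $\lambda$.

For the second bias bound, define for $v\in\mathcal H$

$$
Q(v)=\tfrac12\|v\|^2-\mathbb E\max_g\big\{(v+\sigma Z)(g)-\tfrac12\|g\|^2-\lambda\|g\|_K\big\}.
$$

The maximum is the conjugate of a 1-strongly convex function. It therefore has the 1-Lipschitz gradient $F_\lambda(v+\sigma Z)$, and at $v=0$ it lies in $[0,D_\lambda^2/2]$. By dominated convergence, $Q$ is differentiable with gradient $T(v)=v-\mathbb EF_\lambda(v+\sigma Z)$. We have $T(0)=0$, and $-T(f)$ is the bias at $f$.

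Now $\langle T(v),f\rangle$ is the mean of the statistic $r(f)$ when the signal is $v$, and $|r(f)|\le\lambda$. By Pinsker's inequality, the laws of the observation under the signals $v$ and $v'$ have total variation distance at most $\|v-v'\|/(2\sigma)$. Therefore

$$
|Q(v+f)-Q(v)-Q(f)+Q(0)|=\Big|\int_0^1\langle T(v+tf)-T(tf),f\rangle\,dt\Big|\le\frac\lambda\sigma\|v\| .
$$

Differentiating at $v=0$ gives $\|T(f)-T(0)\|\le\lambda/\sigma$. $\square$

*Proof of Theorem 3.1.* Averaging $M$ i.i.d. local estimators keeps their mean and divides their variance by $M$, as in the analysis of one-shot averaging [ZDW15, NKM22]. The two bounds thus follow from Lemmas A.1 and A.2 with $\sigma^2=M/n$.

Let $b\le R_n$. The stated choice satisfies $\lambda\le R_n\le n^{-1/2}$, $\min\{\lambda,n\lambda^2\}=b$ and $(n\lambda^2)^{-1/(2\beta)}=k_n(b)$. Also $\lambda\le R_n\le k_n(b)/n$, which proves the claim.

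Let $b>R_n$ and put $m=n/M$. Then $1\le b^{-1/a}\le m\le2b^{-1/a}$, so $\lambda=R_m\le\min\{b,m^{-1/2}\}$. Since $(mR_m^2)^{-1/(2\beta)}=mR_m$, the variance is $\lesssim m^{1-a}/n\lesssim b^{-1/(1+2\beta)}/n$. $\square$

### A.2 Proofs Lower Bound

As in [DS23], we start from the Hammersley-Chapman-Robbins inequality. We apply it to one coordinate at a time and average over the other coordinates.

**Lemma A.3.** Let $(P_\theta)_{\theta\in\Theta}$, $\Theta\subset\mathbb R^N$, satisfy $\chi^2(P_{\theta+te_i},P_\theta)\le e^{t^2/\sigma^2}-1$ whenever both parameters lie in $\Theta$. Suppose $\hat\theta$ has squared bias at most $b'$ and total variance at most $V'$ on $\Theta$. Then $V'\ge N\sigma^2/48$ in each of the following cases, where $\tau>0$.

(a) $\Theta=[0,\tau]^N$ and $b'\le N\tau^2/48$.

(b) $\Theta$ consists of the vectors in $\{0,\tau\}^N$ with at most $s$ nonzero entries, where $1\le s\le N$, $\tau\le\sigma$ and $b'\le s\tau^2/24$.

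*Proof.* We may assume $V'<\infty$. Let $m_i(\theta)$ and $v_i(\theta)$ be the mean and variance of $\hat\theta_i$, and put $\delta_i(\theta)=m_i(\theta)-\theta_i$. By Cauchy-Schwarz,

$$
|m_i(\theta+te_i)-m_i(\theta)|^2\le v_i(\theta)\,(e^{t^2/\sigma^2}-1). \tag{A.4}
$$

(a) By (A.4), $m_i$ is Lipschitz in $\theta_i$, with $(\partial_im_i)^2\le v_i/\sigma^2$ almost everywhere. Let $\theta$ be uniform on $\Theta$. We condition on the other coordinates, write $\theta_i=m_i-\delta_i$, and use the Poincaré inequality on $[0,\tau]$. This gives

$$
\frac{\tau^2}{12}\le2\,\mathbb E\operatorname{var}(m_i\mid\theta_{-i})+2\,\mathbb E\delta_i^2\le\frac{2\tau^2}{\pi^2\sigma^2}\,\mathbb Ev_i+2\,\mathbb E\delta_i^2 .
$$

Summing over $i$ yields $V'\ge\pi^2N\sigma^2/48$.

(b) Form $s$ disjoint blocks of $L=\lfloor N/s\rfloor$ coordinates, and set any remaining coordinates to zero. Draw the blocks of $\theta$ independently. Each block is zero with probability $1/2$, and otherwise has one entry $\tau$ at a uniform position.

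For a coordinate $i$ in some block, let $\theta^0$ be $\theta$ with that block set to zero, and let $\theta^1=\theta^0+\tau e_i$. Then

$$
\tau=-\delta_i(\theta^1)+\big(m_i(\theta^1)-m_i(\theta^0)\big)+\delta_i(\theta^0).
$$

The laws of $\theta^0$ and $\theta^1$ have densities at most $2$ and $2L$ with respect to the law of $\theta$. Using (A.4) and $e^x-1\le2x$ on $[0,1]$, we get

$$
\frac{\tau^2}3\le(2L+2)\,\mathbb E\delta_i(\theta)^2+\frac{4\tau^2}{\sigma^2}\,\mathbb Ev_i(\theta).
$$

Summing over the $sL$ coordinates gives $sL\tau^2/3\le4Lb'+4\tau^2V'/\sigma^2$. Hence $V'\ge sL\sigma^2/24\ge N\sigma^2/48$. $\square$

*Proof of Theorem 3.2.* The function $k_n$ is the inverse of the decreasing function

$$
\Gamma(x)=\max\big\{x^{-1-2\beta},\ \min\{\sigma x^{-\beta},x^{-2\beta}\}\big\},
$$

and $\Gamma(tx)\ge t^{-\beta}\Gamma(x)$ for $0<t\le1$. Take $t=(48A^4)^{-1/\beta}$ and $N=\min\{\lfloor tk_n(b)\rfloor,N_{\max}\}$. Then $48A^4b\le\Gamma(N)$. Since $k_n(b)\ge b^{-1/(1+2\beta)}$, we have $N\ge1$ for $b\le b_0$.

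Let $f_\theta=\sum_i\theta_i\varphi_i$, which lies in $K$ if $\sum_i|\theta_i|\le\rho:=N^{-\beta}/A$. The laws of the observation satisfy the $\chi^2$ condition of Lemma A.3, because $\|\varphi_i\|\le1$. Let $\Lambda:\mathcal H\to\mathbb R^N$ return the coefficients of the orthogonal projection onto the span of the $\varphi_i$. Then $\Lambda f_\theta=\theta$ and $\|\Lambda\|\le A$.

If $\mathrm{Bias}(\hat f)\le b$, then $\hat\theta=\Lambda\hat f$ has total variance at most $A^2\mathrm{Var}(\hat f)$ and squared bias at most

$$
A^2b\le\tfrac1{48}\max\big\{\rho^2/N,\ \min\{\sigma\rho,\rho^2\}\big\}.
$$

If $\rho\ge N\sigma$, the maximum equals $\rho^2/N$, and Lemma A.3(a) applies with $\tau=\rho/N$. If $\rho<N\sigma$, the maximum equals $\rho\tau$ with $\tau=\min\{\sigma,\rho\}$. Then $s=\lfloor\rho/\tau\rfloor$ lies in $[1,N]$ and $s\tau^2\ge\rho\tau/2$, so Lemma A.3(b) applies. In both cases $\mathrm{Var}(\hat f)\ge N/(48A^2n)$. $\square$

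### A.3 Proofs for Specific Classes

#### A.3.1 Entropy

We use the multiscale argument of [BP90, SX24]. Suppose there are sets $\mathcal D_j$ of at most $N_j\simeq2^{jd}$ unit vectors such that

$$
K\subset\overline{\sum_{j\ge0}CN_j^{-\beta}\operatorname{aco}(\mathcal D_j)}. \tag{A.5}
$$

**Lemma A.4.** Condition (A.5) implies Assumption 1.

*Proof.* Let $\varepsilon_k(S)$ be the infimum of the radii at which $2^{k-1}$ balls cover $S$. For a set $\mathcal D$ of at most $N$ unit vectors in a Hilbert space,

$$
\varepsilon_k(\operatorname{aco}\mathcal D)\lesssim\sqrt{\log(1+N/k)/k}\ \ \text{ for }k\le N,\qquad
\varepsilon_k(\operatorname{aco}\mathcal D)\lesssim N^{-1/2}2^{-k/N}\ \ \text{ for }k\ge N .
$$

The first bound is the Carl-Maurey inequality [Car85]. The second follows from its case $k=N$ by a volume argument.

Fix $J\ge0$ and an integer $\ell\ge d(\beta+\frac12)+1$. Choose $k_j=N_j(1+\ell(J-j))$ for $j\le J$, and $k_j=\lceil N_J/(j-J)^2\rceil$ for $j>J$. Then $\sum_j(k_j-1)\lesssim N_J$. Adding covers of the summands in (A.5), we cover $K$ by $2^{CN_J}$ balls of radius

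$$
\lesssim N_J^{-\beta-1/2}\Big(\sum_{j\le J}2^{-(J-j)}+\sum_{j>J}2^{-(j-J)d\beta}(j-J)^{3/2}\Big)\lesssim N_J^{-\beta-1/2}.
$$

Since $J$ is arbitrary and $K$ is bounded, the claim follows. $\square$

For uniform $\mu$, the resulting entropy bound for networks is due to [SX24]. To treat every $\mu$, we control distances between parameters and masses of wedges at the same time, in the spirit of [Mat96].

**Lemma A.5.** For every $\mu$, the class $K_{\rm ReLU}$ satisfies (A.5) with $\beta=\frac3{2d}$ and constants depending only on $d$.

*Proof.* Let $H_v=\{z\in\mathbb R^{d+1}:v\cdot z>0\}$. Let $\nu$ be the average of the law of $\tilde x$ under $\mu$ and the uniform law on $\mathbb S^d$, and put $\Delta(v,v')=\nu(H_v\triangle H_{v'})$. Then $|v-v'|\le2\pi\Delta(v,v')$ and $\mu(\tilde x\in H_v\triangle H_{v'})\le2\Delta(v,v')$.

Haussler's packing lemma [Mat99, Lemma 5.14] applies to any set system that cuts out $O(m^d)$ subsets from every $m$ points. It states that a subfamily whose pairwise symmetric differences have probability greater than $h$ has size $O(h^{-d})$. It is formulated for finite samples and extends to any probability measure by sampling. The sets $H_v$ satisfy its hypothesis. So $(\mathbb S^d,\Delta)$ has $2^{-j}$-nets $\mathcal V_j$ of size $\lesssim2^{jd}$. For $j\ge1$, assign to each point of $\mathcal V_j$ a parent in $\mathcal V_{j-1}$ within distance $2^{1-j}$.

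Given $v$ and $J$, pick $v_J\in\mathcal V_J$ within $2^{-J}$ of $v$, and let $v_{J-1},\dots,v_0$ be its ancestors. Then $\Delta(v,v_j)\le2^{1-j}$. Put $g_j(x)=(v\cdot\tilde x)\mathbf 1\{\tilde x\in H_{v_j}\}$ and $g_{-1}=0$. The functions $g_j$ and $\psi_v$ differ only where $\tilde x\in H_v\triangle H_{v_j}$, and there $|v\cdot\tilde x|\le\sqrt2|v-v_j|$. Hence $\|\psi_v-g_j\|\lesssim2^{-3j/2}$.

It follows that $g_j-g_{j-1}$ has norm $\lesssim2^{-3j/2}$. It lies in a subspace of dimension at most $d+1$ that depends only on $j$ and $v_j$. Let $\mathcal D_j$ be the union of orthonormal bases of these subspaces. Telescoping and letting $J\to\infty$ proves (A.5). $\square$

#### A.3.2 Independent directions

The next construction is a variant of the nearly orthogonal ridge functions of [SX24]. Let $\mu$ be uniform. Fix a smooth $\zeta$ supported in $(-\frac12,\frac12)$, with $\int\zeta^2=1$ and $\int u^k\zeta(u)\,du=0$ for $0\le k<d$. Fix a smooth radial $w:\mathbb R^d\to[0,1]$, supported in $\mathbb B$ and equal to one for $|x|\le\frac34$.

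For a constant $L\ge1$, let $\Omega_h$ be a maximal set of directions with pairwise angles at least $Lh$ in a fixed cap of $\mathbb S^{d-1}$ of angular radius $\pi/4$. Set

$$
\varphi_{\omega,t}(x)=h^{-1/2}\zeta\Big(\frac{\omega\cdot x-t}h\Big),\qquad\omega\in\Omega_h,\quad t\in h\mathbb Z\cap[-\tfrac14,\tfrac14].
$$

**Lemma A.6.** For a large constant $L$ and all $h\le h_0$, these $\simeq h^{-d}$ functions have the following properties.

(i) $\|\varphi_{\omega,t}\|\lesssim1$, and $\sum_{\omega,t}\varphi_{\omega,t}(x)^2\lesssim h^{-d}$ for all $x$.

(ii) $\varphi_{\omega,t}=\int\psi_v\,d\nu_{\omega,t}(v)$ for a signed measure of total variation $\lesssim h^{-3/2}$ on the band $U=\{(\omega,-s)/\sqrt{1+s^2}:|\omega|=1,\ |s|\le\frac12\}$.

(iii) Their Gram matrix in $L^2(w\,d\mu)$ has all eigenvalues in an interval $[c_2,C_2]$, with constants $c_2,C_2>0$.

*Proof.* The marginals of $\mu$ have bounded densities, and functions with the same direction have disjoint supports. This gives (i). Claim (ii) follows from

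$$
\varphi_{\omega,t}(x)=h^{-5/2}\int\zeta''\Big(\frac{s-t}h\Big)(\omega\cdot x-s)_+\,ds .
$$

For (iii), the diagonal entries are $\simeq1$, uniformly in $L$. Consider two directions $\omega,\omega'$ at angle $\alpha\in[Lh,\pi/2]$. In orthonormal coordinates $(u,z)$ of their plane, with $u=\omega\cdot x$, the Gram entry is

$$
\frac1h\int\zeta\Big(\frac{u-t}h\Big)\int\zeta\Big(\frac{u\cos\alpha+z\sin\alpha-t'}h\Big)W(u,z)\,dz\,du .
$$

Here $W$ is the two-dimensional marginal density of $w\,d\mu$, which is smooth and compactly supported. By Taylor's formula in $z$ and the vanishing moments of $\zeta$, the inner integral is $O((h/\alpha)^{d+1})$. The same bound then holds for the entry.

The entry vanishes unless $|t'-t\cos\alpha|\le\alpha+h$, which leaves $O(\alpha/h)$ values of $t'$. At most $O(2^{k(d-1)})$ directions lie within angle $2^kLh$ of $\omega$. The absolute values of the off-diagonal entries in a row therefore sum to

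$$
\lesssim\sum_{k\ge1}2^{k(d-1)}(2^kL)^{-d}\lesssim L^{-d},
$$

with a constant independent of $L$. For large $L$, Gershgorin's theorem gives (iii). $\square$

#### A.3.3 Proofs of the corollaries

*Proof of Corollary 3.3.* (a) Assumption 1 holds by Lemmas A.4 and A.5. Given $N$, take $N$ of the functions in Lemma A.6 with $h\simeq N^{-1/d}$, and rescale them by a constant. Since $w\le1$, Assumption 2 holds with $N_{\max}=\infty$. Now apply Theorems 3.1 and 3.2.

(b) Assumption 1 holds for every design. As $\dim\mathcal H=n$, we also have $\mathbb ED_\lambda^2\le1$, so Lemma A.2 gives $\mathrm{Var}(\hat f_\lambda)\le4$ for $\lambda\le1$. For $b>R_n$ we have $k_n(b)/n\le1$ anyway. Together with Theorem 3.1 this proves the upper bound.

For the lower bound, let $N$ be a power of two and take $N$ functions $\varphi_i$ from Lemma A.6 with $h\simeq N^{-1/d}$. Let $G$ and $\hat G$ be their Gram matrices with weight $w$, under the uniform and the empirical measure. Write $\|\cdot\|_{\rm u}$ and $\|\cdot\|_n$ for the corresponding unweighted norms. By Lemma A.6(i),

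$$
\mathbb E\Big[\|\hat G-G\|_F^2+\sum_i\big(\|\varphi_i\|_n^2-\|\varphi_i\|_{\rm u}^2\big)^2\Big]\le\frac2n\,\mathbb E\Big(\sum_i\varphi_i(x_1)^2\Big)^2\lesssim\frac{N^2}n .
$$

Fix a small constant $\varepsilon>0$. By Markov's inequality and a geometric sum, there is $c>0$ such that, with probability at least $0.99$, the bracket is at most $\varepsilon N$ for all powers of two $N\le cn$.

On this event, discard the at most $\varepsilon N$ indices with $\|\varphi_i\|_n^2>\|\varphi_i\|_{\rm u}^2+1$. By the Hoffman-Wielandt inequality, the remaining principal submatrix of $\hat G$ has at least $N/2$ eigenvalues in $[c_2/2,2C_2]$. It dominates its spectral restriction $G'$ to these eigenvalues.

The restricted invertibility theorem [SS12] states that a positive semidefinite matrix $G'$ of size at most $N$ has a principal submatrix of size $\lfloor\operatorname{tr}G'/(4\|G'\|)\rfloor$ with least eigenvalue at least $\operatorname{tr}G'/(4N)$. Here $\operatorname{tr}G'\ge c_2N/4$ and $\|G'\|\le2C_2$. We obtain $\lfloor c'N\rfloor$ functions with bounded empirical norms and an empirical Gram matrix bounded below. Passing to subfamilies gives Assumption 2 with $N_{\max}\simeq n$, and Theorem 3.2 applies.

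(c) The proof of Theorem 3.2 uses the model only through the $\chi^2$ condition, for perturbations $t\varphi_i\in K$. These satisfy $|t\varphi_i|\le\sqrt2$. Since $e^x\le1+4x$ on $[0,2]$, in random design

$$
\chi^2(P_{\theta+te_i},P_\theta)=\big(\mathbb Ee^{t^2\varphi_i(X)^2}\big)^n-1\le e^{4nt^2}-1 .
$$

So the lower bound holds with $4n$ in place of $n$, and $k_{4n}(b)\simeq k_n(b)$.

For the upper bound, write $y_i=f(X_i)+\xi_i$. First let $b\le R_n$ and $k=k_n(b)$. Truncating (A.5) gives a subspace $E$ of dimension $\lesssim k$ whose distance to every element of $K$ is at most $\delta\lesssim k^{-\beta}$. Let $P$ be the orthogonal projection onto $E$, and let $(e_l)$ be an orthonormal basis of $E$. The estimator

$$
\hat f_E=\sum_l\Big(\frac1n\sum_iy_ie_l(X_i)\Big)e_l
$$

has mean $Pf$ and variance at most $3\dim E/n$. If $b\le1/n$, then $\delta^2\lesssim b$ and we are done. In the white noise model, the same projection with $k\simeq b^{-d/3}$ gives the linear estimator mentioned in Section 3.4.

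If $1/n\le b\le R_n$, then $\delta\lesssim b\sqrt n$. Take a Euclidean $\frac1n$-net $(v_l)$ of $\mathbb S^d$ of size $O(n^d)$, and put $u_l=(I-P)\psi_{v_l}$. The variables $y_iu_l(X_i)$ have mean $\langle f,u_l\rangle$ and variance at most $3\delta^2$. For variance $s^2$ and $1\le\log(1/\epsilon)\le cn$, the median-of-means estimator has error at most $Cs\sqrt{\log(1/\epsilon)/n}$ with probability $1-\epsilon$ [LM19]. It therefore yields numbers $t_l$ such that, with probability at least $1-n^{-2}$,

$$
\max_l|t_l-\langle f,u_l\rangle|\le\eta,\qquad\eta\lesssim b\sqrt{\log n}.
$$

Let $\hat g=\sum_l\hat c_lu_l$, where $\hat c$ minimizes $\frac12\|\sum_lc_lu_l\|^2-\sum_lc_lt_l$ subject to $\sum_l|c_l|\le1$. On the above event, this objective is within $\eta$ of $\frac12\|\sum_lc_lu_l-(I-P)f\|^2$, up to an additive constant. Hence $\|\hat g-(I-P)f\|^2\le4\eta+2/n^2$ there. The same quantity is at most $8$ everywhere. So $\hat f_E+\hat g$ has squared bias $\lesssim b\sqrt{\log n}$ and variance $\lesssim k/n+b\sqrt{\log n}$. As $b\le k/n$, the claim follows.

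Finally, if $b>R_n$, form $\lfloor n/m\rfloor$ disjoint blocks of $m=\lceil b^{-1/a}\rceil$ observations. For small $b_0$ we have $m\ge n_0$. Apply the preceding estimator with budget $R_m\le b$ on each block, and average. The squared bias is $\lesssim b\sqrt{\log n}$, and the variance is $\lesssim\sqrt{\log n}\,mR_m/n\lesssim\sqrt{\log n}\,k_n(b)/n$. $\square$

*Proof of Corollary 3.4.* Condition (A.5) holds with $\mathcal D_j=\{e_k:2^j\le1+|k|<2^{j+1}\}$. Assumption 2 holds with $N$ basis functions of lowest frequency. Apply Theorems 3.1 and 3.2. $\square$

## B PROOFS SECTION 4 (COMPARISON OF WEIGHT DECAY AND AVERAGING)

We first show that, for a large penalty, the estimator stays close to its noiseless version.

**Lemma B.1.** Under Assumption 1, $\mathbb E_f\|\hat f_\lambda-F_\lambda(f)\|^2\lesssim R_n$ for all $f\in K$ and $\lambda\ge2R_n$.

*Proof.* Write $\hat f=\hat f_\lambda$, $f_\lambda=F_\lambda(f)$ and $D=D_{R_n}$. Lemma A.1 gives $\mathbb ED^2\lesssim R_n$. Evaluating the residual of $\hat f$ at $\hat f-f$, and using (A.2) and (A.1), we find

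$$
\lambda\|\hat f\|_K-\lambda\le\sigma Z(\hat f-f)-\|\hat f-f\|^2\le R_n(\|\hat f\|_K+1)+D^2/4 .
$$

Hence $\|\hat f\|_K\le3+D^2/(4R_n)$. The first inequality with $Z=0$ gives $\|f_\lambda\|_K\le1$.

For $u=\hat f-f_\lambda$, inequalities (A.3) and (A.1) give $\|u\|^2\le\sigma Z(u)\le R_n\|u\|_K+D\|u\|$. Thus

$$
\|u\|^2\le2R_n\|u\|_K+D^2\le8R_n+\tfrac32D^2 .\qquad\square
$$

Next we construct the cone on which the penalty is linear. We use the link between ReLU units and the Radon transform [OWSS20].

**Lemma B.2.** Let $\mu$ be uniform and $K=K_{\rm ReLU}$. There is $q\ne0$ with $\|q\|_K<\infty$ such that $0\le\langle q,\psi_v\rangle\le1$ for all $v\in\mathbb S^d$, and $\langle q,\psi_v\rangle=1$ for $v\in U$. Consequently,

$$
F_\lambda(g+\lambda q)=g
$$

for all $\lambda>0$ and all $g=\int\psi_v\,d\nu(v)$ with a finite nonnegative measure $\nu$ on $U$.

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, supported in $[-\frac34,\frac34]$ and equal to one on $[-\frac12,\frac12]$. Put $\gamma(t)=\chi(t)\sqrt{1+t^2}$.

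The Fourier transform $\hat\gamma$ is even and entire, so $\xi\mapsto\hat\gamma(\sqrt{\xi\cdot\xi})$ is entire on $\mathbb C^d$. This function decays rapidly on $\mathbb R^d$. It is bounded by $Ce^{\frac34|\operatorname{Im}\xi|}$, because $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley-Wiener-Schwartz theorem it is the Fourier transform of a smooth function $u$ supported in $\frac34\mathbb B$. By the Fourier slice theorem, the integral of $u$ over each hyperplane $\{\omega\cdot x=t\}$ equals $\gamma(t)$.

Let $q$ be $\operatorname{vol}(\mathbb B)$ times the Laplacian of $u$. Then $\langle q,1\rangle=0$ and

$$
\langle q,(\omega\cdot x-t)_+\rangle=\int\gamma''(s)(s-t)_+\,ds=\gamma(t).
$$

So $\langle q,\psi_v\rangle=\chi(t)$ for $v=(\omega,-t)/\sqrt{1+t^2}$, while the two remaining atoms are constants. This proves the claims on $\langle q,\psi_v\rangle$.

Taylor's formula with integral remainder shows that $\cos(\xi\cdot x+\vartheta)$ has gauge $\lesssim1+|\xi|^2$. Since $q$ is smooth with compact support, Fourier inversion gives $\|q\|_K<\infty$.

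Finally, $|\langle q,\cdot\rangle|\le\|\cdot\|_K$. For $g$ as in the statement, $\langle q,g\rangle=\nu(U)\ge\|g\|_K$. Hence the residual $r=\lambda q$ satisfies (A.2). $\square$

*Proof of Theorem 4.1.* Set $\lambda_0=1/(2\|q\|_K)$, and let $n$ be large enough that $2R_n\le\min\{\lambda_0,b_0,n^{-1/2}\}$.

*Case $\lambda\le2R_n$.* Theorem 3.1 gives the upper bound on the variance, and it shows that the squared bias is at most $b=\min\{\lambda,n\lambda^2\}$. Theorem 3.2 with this $b$ gives the lower bound.

*Case $2R_n\le\lambda\le\lambda_0$.* The upper bound follows from Lemma B.1. For the lower bound, take $\varphi_i=\int\psi_v\,d\nu_i$, $i\le N$, as in the proof of Corollary 3.3(a). By Lemma A.6(ii), the measures $\nu_i$ live on $U$ and we may assume $|\nu_i|(U)\le AN^\beta$. Put

$$
\tau=\frac{N^{-1-\beta}}{4A},\qquad g_0=\tau\sum_i\int\psi_v\,d|\nu_i|,\qquad g_\theta=g_0+\sum_i\theta_i\varphi_i,\quad\theta\in[0,\tau]^N .
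$$

Each $g_\theta$ is represented by a nonnegative measure on $U$ of mass at most $\frac12$. Therefore $f_\theta=g_\theta+\lambda q$ lies in $K$, and $F_\lambda(f_\theta)=g_\theta$ by Lemma B.2.

Let $\Lambda$ be the coefficient map from Appendix A.2. By Lemma B.1, under the signal $f_\theta$ the statistic $\hat\theta=\Lambda(\hat f_\lambda-g_0)$ estimates $\theta$ with squared bias at most $C_3R_n$. Choose the largest $N$ with

$$
C_3R_n\le\frac{N\tau^2}{48}=\frac{N^{-1-2\beta}}{768A^2}.
$$

For large $n$ this gives $N\simeq R_n^{-1/(1+2\beta)}=nR_n$. Lemma A.3(a) now yields $\mathrm{Var}(\hat f_\lambda)\ge N/(48A^2n)\gtrsim R_n$.

*Case $\lambda>\lambda_0$.* For $f=\lambda_0q\in K$, condition (A.2) shows that $F_\lambda(f)=0$. By Lemma B.1,

$$
\|\mathbb E_f\hat f_\lambda-f\|\ge\lambda_0\|q\|-C\sqrt{R_n}.
$$

For large $n$ the claim holds with $b_1=\lambda_0^2\|q\|^2/4$. $\square$

*Proof of Corollary 4.2.* The bias constraint forces $\lambda\le\lambda_0$, so the first claim follows from Theorem 4.1. The second is Theorem 3.1, since $k_n(b)/n=R_n(R_n/b)^{d/(d+3)}$ for $b\ge R_n$. $\square$
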